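\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent{\bfseries #1.} }{\hfill$\Box$\par\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VC}{V_{\mathcal C}}
\newcommand{\WC}{W_{\mathcal C}}
\newcommand{\gap}{\widetilde R_n(\Phi_n^B)-\widehat R_{CV}^{Out}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Estimating subagging by cross-validation:\\ sharp bounds from the curvature of the loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cornec (2010) bounded the probability that cross-validation underestimates the risk of a subagged empirical risk minimizer by $\varepsilon$. His bound is the minimum of a Vapnik-type term and of $e^{-2np\varepsilon^2}$, where $p$ is the test fraction. We improve both terms for bounded losses with curvature, such as the square, logit and exponential losses.

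First, with the procedure unchanged, empirical risk minimization is no longer needed. Every algorithm with values in a class of dimension $d$ satisfies the bound $\exp(-2n(\varepsilon-\mu)_+^2)$, with $\mu$ of order $\sqrt{d/n}+d\ln n/(np)$. Second, if the test size is drawn from a dyadic law with mean $np$, the exponent $np\varepsilon^2$ is raised to the order $\min(n\varepsilon^2,\,np\varepsilon/\ln(1/\varepsilon))$ for every algorithm, with no complexity or stability assumption.

The threshold $\mu$ is optimal up to its logarithm. The new exponent is optimal among all symmetric procedures, logarithm included. Neither improvement is possible for the hinge loss.
\end{abstract}

\section{Introduction and motivation}

Subagging trains a learning algorithm on subsamples of the data and averages the resulting predictors \cite{Bre96,BY02}. Each predictor can be tested on the observations it has not seen. The mean $\widehat R_{CV}^{Out}$ of these test errors is then a natural upper estimate of the risk $\widetilde R_n(\Phi_n^B)$ of the average.

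Cornec \cite{Cor10} studied this estimate for symmetric procedures whose test sets have constant size $np_n$. For a convex loss bounded by $1$ and empirical risk minimization (ERM) over a class of VC-dimension $\VC$, his main result is
\begin{equation}\label{eq:old}
\Pr(\gap\ge\varepsilon)\le\min\big(B_{ERM},\ e^{-2np_n\varepsilon^2}\big),
\end{equation}
where
\[
B_{ERM}=\min\Big((2np_n+1)^{4\VC/p_n}e^{-n\varepsilon^2},\ (2n(1-p_n)+1)^{4\VC/(1-p_n)}e^{-n\varepsilon^2/9}\Big).
\]
Only the first entry of $B_{ERM}$ is available without ERM, and it is void for $\varepsilon\le\sqrt{\VC/(np_n)}$. The term $e^{-2np_n\varepsilon^2}$ is the guarantee of a single hold-out set. This raises two questions. \emph{Is ERM needed to reach the accuracy $\sqrt{\VC/n}$ with small test sets? Can the hold-out exponent be exceeded for all algorithms at once?}

\bigskip

The comparison of cross-validation with the hold-out goes back to \cite{BKL99}. Later improvements assume that the algorithm is stable \cite{KLVV13,AS17,BBJM20}. For arbitrary algorithms, recent results are mostly negative. By \cite{NUW25}, the mean squared error of $K$-fold cross-validation can be of the same order as that of one fold. By \cite[Theorem 4]{DLLG26}, choosing the best of many given predictors attains the hold-out exponent, asymptotically, for a fixed number of folds. These lower bounds concern the risk of the refitted predictor or the mean risk of the individual predictors. Bagging is known to be stable on average for every base algorithm with bounded outputs \cite{SBW24}, but that statement does not involve $\widehat R_{CV}^{Out}$. To our knowledge, both questions have remained open.

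Our starting point is that the proof of \eqref{eq:old} discards the gap in Jensen's inequality. For a loss with curvature, this gap grows with the disagreement between the predictors. We use it to absorb the fluctuations of the small test sets.

\bigskip

We now state our \textbf{main result}. The loss has curvature $\alpha\ge0$, and $\alpha=0$ means plain convexity. The procedure is a \emph{halving procedure}, whose test sizes are $k,2k,\dots,N=2^Jk$, with mean $np_n=k(1+J/2)$. The case $J=0$ gives exactly the procedures of \eqref{eq:old}. We write $\WC$ for the pseudo-dimension of the class, and both dimensions may be infinite. For every learning algorithm and every $\varepsilon>0$,
\[
\Pr(\gap\ge\varepsilon)\le\min(B,V),
\]
with
\begin{itemize}
\item $B=\exp(-2n(\varepsilon-\mu)_+^2)$, where, for a universal constant $C$,
\[
\mu\le C\sqrt{\frac{\VC}{n}}+C\min\bigg\{\sqrt{\frac{\VC}{k}},\ \frac1{\alpha^{1/3}}\Big(\frac{\VC\ln(ek)}{k}\Big)^{2/3},\ \frac{\WC\ln(ek)}{\alpha k}\bigg\},
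\]
and the second term is absent for ERM;
\item $\displaystyle V=\min\bigg(e^{-2k\varepsilon^2},\ \exp\Big(-\frac{\varepsilon^2}{\frac1{2N}+\frac{4\varepsilon}{\alpha k}}\Big)\bigg)$.
\end{itemize}
Entries containing $1/\alpha$ are omitted when $\alpha=0$. The result contains \eqref{eq:old} (Remark \ref{rem:old}) and goes further in three ways.
\begin{itemize}
\item \emph{ERM can be dropped, with no change of procedure.} If both dimensions are at most $d$, every algorithm reaches the accuracy $\sqrt{d/n}$ as soon as $np_n\ge\sqrt{nd}\,\ln(en)/\alpha$.
\item \emph{The dimension can be dropped too.} Pool the predictors of $2$-fold, $4$-fold, \dots, $K$-fold cross-validation, as in Example \ref{ex:folds}. With probability at least $1-e^{-t}$, every algorithm satisfies
\[
\gap\le\sqrt{\frac tn}+\frac{2Kt}{\alpha n}.
\]
The hold-out term gives $\sqrt{Kt/(2n)}$ for $K$-fold subagging.
\item \emph{Both terms are sharp.} The threshold in $B$ is optimal up to a logarithm for classes with both dimensions at most $d$. The exponent in $V$, with $k$ and $J$ well chosen, is optimal up to constants among all symmetric procedures with a given mean test size.
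\end{itemize}

Several ideas in the proofs come from earlier work. The Jensen gap of an ensemble is the ambiguity of \cite{KV95}. Offsetting a fluctuation by a quadratic term is the mechanism of fast rates in aggregation \cite{Aud07,LM09}, and Lemma \ref{lem:offset} is a version of the offset bound of \cite{LRS15}. Testing differences of losses along nested training sets is related to progressive validation \cite{BKL99} and multilevel Monte Carlo \cite{Gil08}. It is closest to the PAC-Bayesian bounds of \cite{MGG19,WZCS24}. Those bounds contain data-dependent terms, whereas ours has a deterministic width around the plain cross-validation estimate. Our first lower bound builds on the best-of-many example, also used in \cite{DLLG26}. The second uses the exponential race behind the Poisson matching lemma \cite{LA21}.

\bigskip

Section 2 fixes the notation. Section 3 proves the main result. Section 4 gives lower bounds for a constant test size, and Section 5 determines the best procedure.

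\section{Main notations}

The learning set $\mathcal D_n$ consists of i.i.d.\ observations $Z_i=(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, with law $\PP$. For $A\subset[n]$, let $\PP_A$ be the empirical measure of $(Z_i)_{i\in A}$, and let $\PP_m=\PP_{[m]}$. The algorithm trained on $(Z_i)_{i\in A}$ returns a predictor $\phi_A$ in a class $\mathcal C$. Predictions lie in a convex set. The loss $\ell(y,u)$ takes values in $[0,1]$, and $\psi_A(x,y)=\ell(y,\phi_A(x))$. All suprema are assumed measurable. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\begin{definition}[Symmetric procedure]
A procedure is the law of a random test set $T\subset[n]$, independent of $\mathcal D_n$, with $1\le|T|<n$. The training set is $S=[n]\setminus T$, and $p_n=\E|T|/n$. The procedure is symmetric if $\Pr(i\in T\mid |T|)=|T|/n$ for every $i$.
\end{definition}

We write $\E_T$ and $\Var_T$ for the mean and variance over the procedure, with the data fixed. Symmetry implies $\E_T\PP_T=\PP_n$.

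\begin{definition}[Subagged predictor and its estimate]
For a cost function $L\le\ell$, set
\[
\Phi_n^B=\E_T\phi_S,\qquad \widetilde R_n(\Phi_n^B)=\PP L(y,\Phi_n^B(x)),\qquad \widehat R_{CV}^{Out}=\E_T\PP_T\psi_S .
\]
We abbreviate $G=\gap$.
\end{definition}

As in the proofs of \cite{Cor10}, the estimate is computed with $\ell$. One may take $L=\ell$, or let $L$ be the classification error and $\ell$ a convex surrogate.

\begin{definition}[Curvature]
The loss has curvature $\alpha\in[0,1]$ if, for every $y$ and every random prediction $U$ with finitely many values,
\[
\ell(y,\E U)\le\E\,\ell(y,U)-\alpha\Var\ell(y,U).
\]
\end{definition}

\begin{remark}
Suppose $\ell(y,\cdot)$ is $\kappa$-strongly convex and $\lambda$-Lipschitz. The Jensen gap is at least $\frac\kappa2\E\|U-\E U\|^2$, and $\Var\ell(y,U)\le\lambda^2\E\|U-\E U\|^2$. So one can take $\alpha=\min(1,\kappa/(2\lambda^2))$. This gives $\alpha=1/4$ for $(y-u)^2/4$ on $[-1,1]^2$. It also covers the rescaled logit and exponential losses with bounded margins.
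\end{remark}

\noindent\textbf{Hypothesis $\mathcal H$} means that the procedure is symmetric and the loss has curvature $\alpha\in[0,1]$. It implies
\begin{equation}\label{eq:basic}
G\le\E_T(\PP-\PP_T)\psi_S-\alpha\,\PP\Var_T\psi_S .
\end{equation}

\begin{definition}[Halving procedure]
Let $k\ge1$ and $J\ge0$ be integers with $N=2^Jk<n$. Let $T_0\subset\dots\subset T_J$ be a random chain of subsets of $[n]$ such that
\begin{itemize}
\item $|T_j|=2^jk$ for all $j$, and $\Pr(i\in T_J)=N/n$ for all $i$;
\item for $j\ge1$, given $(T_j,\dots,T_J)$, each element of $T_j$ belongs to $T_{j-1}$ with probability $1/2$.
\end{itemize}
The test set is $T=T_\Lambda$, where $\Lambda\in\{0,\dots,J\}$ is independent of the chain and $\Pr(\Lambda\ge j)=2^{-j}$.
\end{definition}

Such a procedure is symmetric, and $np_n=k(1+J/2)$.

\begin{example}[Constant test size]
With $J=0$ we obtain every symmetric procedure of constant test size, in particular $K$-fold and leave-$k$-out subagging.
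\end{example}

\begin{example}[Pooled folds]\label{ex:folds}
Let $K=2^{J+1}$ divide $n$. Split the sample in two, split each half in two, and continue until there are $K$ folds. Let $T_0$ be a uniformly chosen fold, and $T_1,\dots,T_J$ its ancestors. Then $k=n/K$ and $N=n/2$. The procedure uses $2K-2$ predictors. Each has weight $1/(2K)$, except the two half-sample predictors, which have weight $1/K$.
\end{example}

\section{Results for the cross-validated subagged predictor}

\subsection{VC framework}

\subsubsection{Notations and definitions}

Let $\mathcal F$ be the class of functions $(x,y)\mapsto\ell(y,\phi(x))$, $\phi\in\mathcal C$. As in \cite{Cor10}, $\VC$ is the VC-dimension of the sets $\{\psi>s\}$ with $\psi\in\mathcal F$ and $s\in[0,1]$. The pseudo-dimension $\WC$ is the VC-dimension of the subgraphs $\{(z,s):\psi(z)>s\}$. A dimension equal to $0$ is replaced by $1$. Put
\begin{align*}
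\rho_m&=\E\sup_{\psi\in\mathcal F}(\PP-\PP_m)\psi,\\
\rho_{m,\alpha}&=\E\sup_{\psi,\psi'\in\mathcal F}\Big[(\PP-\PP_m)(\psi-\psi')-\frac\alpha2\PP(\psi-\psi')^2\Big].
\end{align*}
Both are nonincreasing in $m$, because $\PP_{m+1}$ is an average of empirical measures of size $m$.

\subsubsection{Results}

\begin{theorem}[Vapnik-type term for any algorithm]\label{th:B}
Assume $\mathcal H$, and assume that $|T|\ge k$ almost surely. For every $\varepsilon>0$,
\[
\Pr(\gap\ge\varepsilon)\le\exp\big(-2n(\varepsilon-\mu)_+^2\big),
\]
with
\begin{itemize}
\item $\mu=\min(\rho_k,\ \rho_n+\rho_{k,\alpha})$ for any algorithm with values in $\mathcal C$;
\item $\mu=\rho_n$ if the algorithm minimizes the empirical $\ell$-risk over $\mathcal C$.
\end{itemize}
Moreover,
\begin{align}
\rho_m&\le\min\Big(C\sqrt{\VC/m},\ \sqrt{2\VC\ln(m+1)/m}\Big),\label{eq:rho}\\
\rho_{k,\alpha}&\le C\min\bigg(\frac{\WC\ln(ek)}{\alpha k},\ \frac1{\alpha^{1/3}}\Big(\frac{\VC\ln(ek)}k\Big)^{2/3}\bigg).\label{eq:rhoalpha}
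\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:basic},
\[
G\le\Xi:=\sup_{(g_T)}\big[\E_T(\PP-\PP_T)g_T-\alpha\,\PP\Var_Tg_T\big],
\]
where the supremum runs over all ways of assigning a function $g_T\in\mathcal F$ to each test set. For a fixed assignment, replacing $Z_i$ changes the bracket by at most $\E_T[\mathbf 1_{i\in T}/|T|]=1/n$. The same is therefore true of $\Xi$. By McDiarmid's inequality, it is enough to show that $\E\Xi\le\mu$.

Dropping the variance gives $\E\Xi\le\rho_k$. Next, let $T'$ be an independent copy of $T$. We have $\E_T\PP_T=\PP_n$ and $\Var_Tg_T=\frac12\E_{T,T'}(g_T-g_{T'})^2$. So the bracket equals
\[
\E_{T'}(\PP-\PP_n)g_{T'}+\E_{T,T'}\Big[(\PP-\PP_T)(g_T-g_{T'})-\frac\alpha2\PP(g_T-g_{T'})^2\Big].
\]
Taking the suprema inside the averages gives $\E\Xi\le\rho_n+\rho_{k,\alpha}$.

For ERM we compare test and training errors, as in \cite{Cor10}. Condition on $|T|$. For every $g\in\mathcal F$ we have $\E_T\PP_S\psi_S\le\E_T\PP_Sg=\PP_ng$. Hence
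\[
\E_T\PP_S\psi_S\le\inf_{g\in\mathcal F}\PP_ng\le\E_T\PP_n\psi_S .
\]
Since $\PP_n$ is a mixture of $\PP_S$ and $\PP_T$ with fixed positive weights, it follows that $\E_T\PP_T\psi_S\ge\E_T\PP_n\psi_S$. Averaging over $|T|$ gives $G\le\sup_{\psi\in\mathcal F}(\PP-\PP_n)\psi$, and McDiarmid's inequality applies again.

Inequality \eqref{eq:rho} follows from $\psi=\int_0^1\mathbf 1_{\psi>s}\,ds$ and fact (F3) of the appendices. For \eqref{eq:rhoalpha} we use the following lemma, which is proved there.

\begin{lemma}\label{lem:offset}
Let $\mathcal G$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, where $d\ge1$. For $0<\beta\le1$,
\[
\E\sup_{g\in\mathcal G-\mathcal G}\big[(\PP-\PP_k)g-\beta\,\PP g^2\big]\le\frac{Cd\ln(ek)}{\beta k}.
\]
\end{lemma}

The choice $\mathcal G=\mathcal F$, $\beta=\alpha/2$ gives the first entry of \eqref{eq:rhoalpha}. For the second, let $g=\psi-\psi'$ and $g_s=\mathbf 1_{\psi>s}-\mathbf 1_{\psi'>s}$. Then $\int_0^1g_s\,ds=g$ and $\int_0^1g_s^2\,ds=|g|$. As $\beta|g|-\alpha g^2/2\le\beta^2/(2\alpha)$,
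\[
(\PP-\PP_k)g-\frac\alpha2\PP g^2\le\frac{\beta^2}{2\alpha}+\int_0^1\big[(\PP-\PP_k)g_s-\beta\,\PP g_s^2\big]ds .
\]
Put $x=\VC\ln(ek)/k$. The lemma, applied to the indicators $\mathbf 1_{\psi>s}$, gives $\rho_{k,\alpha}\le\beta^2/(2\alpha)+Cx/\beta$. If $\alpha x\le1$, take $\beta=(\alpha x)^{1/3}$. Otherwise the claim follows from $\rho_{k,\alpha}\le2$.
\end{proof}

\begin{remark}\label{rem:old}
The ERM case only sharpens Cornec's argument by standard tools. We include it for comparison with \eqref{eq:old}. Since $\varepsilon^2\le2(\varepsilon-\mu)_+^2+2\mu^2$, the bound with $\mu=\rho_n$ is at most $(n+1)^{4\VC}e^{-n\varepsilon^2}$. This is smaller than both entries of $B_{ERM}$, because $(2nq+1)^{1/q}\ge2n+1$ for $0<q\le1$.
\end{remark}

\subsection{Dimension-free framework}

We now make no assumption on $\mathcal C$ or on the algorithm.

\begin{theorem}[Hoeffding-type term for halving procedures]\label{th:V}
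Assume $\mathcal H$ for a halving procedure with parameters $k$, $J$ and $N=2^Jk$. For every $\varepsilon>0$ we have $\Pr(G\ge\varepsilon)\le e^{-2k\varepsilon^2}$. If $\alpha>0$, then also
\[
\Pr(\gap\ge\varepsilon)\le\exp\Big(-\frac{\varepsilon^2}{\frac1{2N}+\frac{4\varepsilon}{\alpha k}}\Big)
\]
and, for every $t>0$,
\[
\Pr\Big(\gap\ge\sqrt{\frac t{2N}}+\frac{2t}{\alpha k}\Big)\le e^{-t}.
\]
\end{theorem}

\begin{proof}
Here $\E_T$ also averages over the chain. Put $S_j=[n]\setminus T_j$ and $\psi_j=\psi_{S_j}$. Define the blocks $U_0=T_0$ and $U_j=T_j\setminus T_{j-1}$, so that $|U_j|\ge2^{j-1}k$. For $j\ge1$, given $(T_j,\dots,T_J)$, both $\PP_{T_{j-1}}$ and $\PP_{U_j}$ have mean $\PP_{T_j}$. Hence, for any $j\ge0$ and any function $g$ determined by the data and $(T_j,\dots,T_J)$,
\begin{equation}\label{eq:move}
\E_T\PP_{T_0}g=\E_T\PP_{T_j}g=\E_T\PP_{U_j}g .
\end{equation}
We proceed in three steps.

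\medskip\noindent\emph{1. Decomposition.} Set $A_J=\psi_J$ and, for $j<J$,
\[
A_j=\tfrac12(\psi_j+A_{j+1}),\qquad D_j=A_j-A_{j+1}.
\]
For a fixed chain, $A_j$ is the mean of $\psi_\Lambda$ given $\Lambda\ge j$. The corresponding variance $v_j$ satisfies $v_J=0$ and $v_j=\frac12v_{j+1}+D_j^2$. By the law of total variance,
\[
\Var_T\psi_S\ge\E_Tv_0=\E_T\sum_{j<J}2^{-j}D_j^2 .
\]
By \eqref{eq:move}, the first term of \eqref{eq:basic} equals $\E_T(\PP-\PP_{T_0})A_0$. The function $A_0$ takes values in $[0,1]$ and does not depend on the observations in $T_0$. The inequalities of Jensen and Hoeffding thus give $\E e^{\lambda G}\le e^{\lambda^2/(8k)}$ for $\lambda>0$, which proves the first claim.

Now write $A_0=\psi_J+\sum_{j<J}D_j$ and apply \eqref{eq:move} to each term. We obtain $G\le G_1+G_2$, where
\begin{gather*}
G_1=\E_T(\PP-\PP_{T_J})\psi_J,\qquad G_2=\E_T\sum_{j<J}M_j,\\
M_j=(\PP-\PP_{U_j})D_j-\alpha2^{-j}\PP D_j^2 .
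\end{gather*}

\medskip\noindent\emph{2. Exponential moments.} As above, $\E e^{\lambda G_1}\le e^{\lambda^2/(8N)}$. Let $b=2/(\alpha k)$. We claim that $\E e^{G_2/b}\le1$.

Fix the chain. The function $D_j$ depends only on the observations in $S_j$, and these are independent of the observations in $U_j$. Let $\theta_j=1/(b|U_j|)$, so that $\theta_j\le\alpha2^{-j}$ and $|\theta_jD_j|\le1$. From $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\PP e^{\theta_j(\PP D_j-D_j)}\le e^{\theta_j\PP D_j}\big(1-\theta_j\PP D_j+\theta_j^2\PP D_j^2\big)\le e^{\theta_j^2\PP D_j^2}.
\]
Taking the product over $U_j$ gives
\[
\E\big[e^{M_j/b}\bigm|(Z_i)_{i\in S_j}\big]\le\exp\big((\theta_j-\alpha2^{-j})\,\PP D_j^2/b\big)\le1 .
\]
For $i>j$, both $U_i$ and $S_i$ are contained in $S_j$, so $M_i$ is determined by the observations in $S_j$. Conditioning successively for $j=0,1,\dots,J-1$ yields $\E\exp(\sum_jM_j/b)\le1$. Jensen's inequality over the chain proves the claim.

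\medskip\noindent\emph{3. Conclusion.} For $0<\lambda<1/b$, H\"older's inequality gives
\[
\E e^{\lambda G}\le\big(\E e^{\lambda G_1/(1-b\lambda)}\big)^{1-b\lambda}\big(\E e^{G_2/b}\big)^{b\lambda}\le\exp\Big(\frac{\lambda^2}{8N(1-b\lambda)}\Big).
\]
Markov's inequality with $1/\lambda=b+1/(4N\varepsilon)$ gives the second claim. With $1/\lambda=b+1/\sqrt{8Nt}$ it gives the third.
\end{proof}

Theorems \ref{th:B} and \ref{th:V} together form the main result.

\section{Results on the sharpness of the bounds}

From now on $0\le\alpha\le1/4$, $0<\varepsilon\le1/400$ and
\[
\Gamma=\max(1,\alpha/\varepsilon).
\]
The lower bounds use $L=\ell=\ell_\alpha$, where
\[
\ell_\alpha(y,u)=\frac{1-yu}2+\alpha(u^2-1),\qquad y\in\{-1,1\},\quad u\in[-1,1].
\]
This is a convex combination of the rescaled hinge loss ($\alpha=0$) and the square loss $(y-u)^2/4$ ($\alpha=1/4$). It takes values in $[0,1]$, is $1$-Lipschitz in $u$, and has curvature $\alpha$.

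In our examples $Y$ is a fair sign independent of $X$. Then
\begin{equation}\label{eq:G}
G=\tfrac12\E_T\PP_T\big(y\phi_S(x)\big)-\alpha\big(\E_T\PP_T\phi_S^2-\PP(\Phi_n^B)^2\big).
\end{equation}
All the algorithms are deterministic and ignore the order of the observations.

\begin{theorem}[Constant test size]\label{th:const}
Consider any symmetric procedure with $|T|=k$, and let $d\ge2$. Suppose that
\[
\text{(a)}\quad d\ge288\,n\varepsilon^2\qquad\text{or}\qquad\text{(b)}\quad d\ge10^5\,k\Gamma\varepsilon^2 .
\]
Then there are a distribution and an algorithm, with values in a class such that $\VC,\WC\le d$, for which
\[
\Pr(\gap\ge\varepsilon)\ge c\,\varepsilon^2e^{-Ck\varepsilon^2}.
\]
In case (a), the algorithm is an empirical risk minimizer.
\end{theorem}

\begin{remark}
Let $\mu^*=\sqrt{d/n}+\min(\sqrt{d/k},\,d/(\alpha k))$. For $\varepsilon\le c\mu^*$, one of (a) and (b) holds, so the hold-out exponent $k\varepsilon^2$ is attained up to constants and the prefactor $\varepsilon^2$. For $\varepsilon\ge C\mu^*\ln(ek)$, Theorem \ref{th:B} gives an exponent of order $n\varepsilon^2$. For ERM the transition occurs at the order $\sqrt{d/n}$, with no logarithmic gap. For the hinge loss without ERM it occurs at the order $\sqrt{d/k}$.
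\end{remark}

Case (a) rests on the next lemma, which allows random test sizes. The idea is that one of many useless predictors may beat the others by a margin on the whole sample. It is then selected on most training sets, and little Jensen gap is left.

\begin{lemma}\label{lem:erm}
Consider a symmetric procedure, and let $t\ge1$.
\begin{enumerate}
\item If $t\ge16n\varepsilon^2$, there are a distribution and a class with one element for which $\Pr(G\ge\varepsilon)\ge ce^{-4t}$.
\item Suppose $t<16n\varepsilon^2$. Let $\delta\in[4\varepsilon,1/6]$ be such that $n\delta$ is an even integer, and put
\[
\chi_\delta(s)=\mathbf 1_{12s\delta^2>t}+\exp\Big(-\frac{t^2}{128s\delta^2}\Big).
\]
Assume that
\begin{equation}\label{eq:cond}
(1+\alpha\varepsilon/\delta^2)\,\E\chi_\delta(|T|)\le1/200 .
\end{equation}
Then there are a distribution and a finite class with $\VC,\WC\le8n\delta^2$ for which ERM satisfies $\Pr(G\ge\varepsilon)\ge e^{-4t}/64$.
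\end{enumerate}
\end{lemma}

When $1\le t<16n\varepsilon^2$ we have $n\varepsilon>1$. So there is $\delta_0\in[4\varepsilon,6\varepsilon]$ such that $n\delta_0$ is an even integer. We keep this notation below.

\bigskip

\begin{proof}
Let $X$ be uniform on $\{-1,1\}^M$, and let $\mathcal C$ consist of the maps $x\mapsto ax_l$, $l\le M$. The integer $M$ and the amplitude $a\in(0,1]$ are chosen below. Put $\xi_l(x,y)=yx_l$. The variables $\xi_l(Z_i)$ are independent fair signs, and we refer to $(\xi_l(Z_i))_{i\le n}$ as column $l$. Let $\Sigma_l(A)=\sum_{i\in A}\xi_l(Z_i)$ and $\Sigma_l=\Sigma_l([n])$.

ERM selects an index $\hat l=\hat l(S)$ maximizing $\Sigma_l(S)$, with ties broken by a fixed order. With $w_l=\E_T\mathbf 1_{\hat l=l}$, formula \eqref{eq:G} becomes
\begin{equation}\label{eq:Germ}
G=\frac a2\E_T\PP_T\xi_{\hat l}-\alpha a^2\Big(1-\sum_lw_l^2\Big).
\end{equation}

For part 1, take $M=a=1$, so that $G=\Sigma_1/(2n)$. If $n<200$, then $\Pr(G\ge\varepsilon)=\Pr(\Sigma_1>0)\ge1/4$. Otherwise apply Lemma \ref{lem:binom} with the smallest even integer $u\ge\max(2n\varepsilon,\sqrt n)$. It gives $\Pr(G\ge\varepsilon)\ge ce^{-64n\varepsilon^2}\ge ce^{-4t}$.

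For part 2, let $u=n\delta$ and let $r$ be the smallest even integer with $r\ge t/\delta$. Since $1\le t\le n\delta^2$, we have $u\ge\sqrt n$ and $r\le u$. Also $r\delta\le t+1/3$. Choose
\[
a=4\varepsilon/\delta,\qquad H=\Pr(\Sigma_1\ge u),\qquad M=\lceil1/(2H)\rceil .
\]
By Lemma \ref{lem:binom}, $M+2\le3+2e^{4n\delta^2}\le e^{5n\delta^2}$. There are at most $M+2$ sets $\{\psi>s\}$, so both dimensions are at most $8n\delta^2$.

\medskip\noindent\emph{1. A winner with a margin.} The events
\[
\mathcal A_l=\{u+r\le\Sigma_l<3u\}\cap\{\Sigma_{l'}<u\text{ for all }l'\ne l\}
\]
are disjoint. The second condition has probability at least $1-(M-1)H\ge1/2$. By Lemma \ref{lem:binom},
\[
\sum_l\Pr(\mathcal A_l)\ge\tfrac14MHe^{-4r\delta}\ge e^{-4t}/32 .
\]
It remains to show that $\Pr(G\ge\varepsilon\mid\mathcal A_l)\ge1/2$. The argument is the same for every $l$, so we take $l=1$.

\medskip\noindent\emph{2. The winner is rarely overturned.} Fix a test set $T$ of size $s$. Put $f=\Pr(\hat l\ne1\mid\mathcal A_1)$ and $z=t^2/(128s\delta^2)$. Suppose first that $12s\delta^2\le t$. On $\mathcal A_1$, the event $\hat l\ne1$ requires that $\Sigma_1(T)\ge r/2$, or that $\Sigma_l(S)\ge u+r/2$ for some $l\ne1$.

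Given $\Sigma_1$, the sum $\Sigma_1(T)$ is drawn without replacement, and its mean is at most $3\delta s\le r/4$. So the first possibility has probability at most $e^{-r^2/(32s)}$.

For $l\ne1$, we have $\Pr(\Sigma_l(S)\ge u)\le2H$, because $\Sigma_l(T)$ is symmetric and independent of $\Sigma_l(S)$. Hence
\begin{align*}
\Pr\big(\Sigma_l(S)\ge u+r/2\mid\Sigma_l<u\big)&\le2\Pr(\Sigma_l(S)\ge u)\Pr(\Sigma_l(T)\le-r/2)\\
&\le4He^{-r^2/(8s)}.
\end{align*}
Summing these bounds gives $f\le3e^{-r^2/(32s)}\le3e^{-4z}$. Thus $f\le3\chi_\delta(s)$ for every $s$.

\medskip\noindent\emph{3. The test error when it is overturned.} Sampling without replacement gives $\E[(\PP_T\xi_1)^2\mid\mathcal A_1]\le9\delta^2+1/s$. We also have
\[
\E\big[\mathbf 1_{\hat l\ne1}(\PP_T\xi_{\hat l})^2\bigm|\mathcal A_1\big]\le2/s .
\]
Indeed, given column $1$ and the observations in $S$, the test entries of any other column are independent fair signs. This gives $1/s$ when only the first condition in $\mathcal A_1$ is imposed, and the second condition costs a factor of at most $2$. By the Cauchy--Schwarz inequality,
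\[
\E\big[\,|\PP_T\xi_{\hat l}-\PP_T\xi_1|\bigm|\mathcal A_1\big]\le3\sqrt f\,(\delta+s^{-1/2})\le31\,\delta\chi_\delta(s).
\]
To check the last inequality when $12s\delta^2>t$, use $f\le1$ and $s^{-1/2}\le\sqrt{12}\,\delta$. Otherwise use $f\le3e^{-4z}$, $s^{-1/2}\le\delta\sqrt{128z}$ and $\sqrt z\,e^{-z}\le(2e)^{-1/2}$.

\medskip\noindent\emph{4. Conclusion.} On $\mathcal A_1$, symmetry gives $\E_T\PP_T\xi_1=\Sigma_1/n\ge\delta$. Moreover $1-\sum_lw_l^2\le2(1-w_1)$. So \eqref{eq:Germ} yields $G\ge\frac a2(\delta-\Delta)$, where
\[
\Delta=\E_T|\PP_T\xi_{\hat l}-\PP_T\xi_1|+4\alpha a(1-w_1).
\]
By steps 2 and 3 and by \eqref{eq:cond},
\[
\E[\Delta\mid\mathcal A_1]\le\delta\,(31+48\alpha\varepsilon/\delta^2)\,\E\chi_\delta(|T|)\le\delta/4 .
\]
With conditional probability at least $1/2$ we therefore have $\Delta\le\delta/2$, and then $G\ge a\delta/4=\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:const}]
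\emph{Case (a).} Put $x=36k\varepsilon^2$ and $t=64x+\frac12\ln(200/\varepsilon)$. Then $e^{-4t}$ has the required form. If $t\ge16n\varepsilon^2$, use part 1 of Lemma \ref{lem:erm}. Otherwise note that $k\delta_0^2\le x$, $t\ge12x$ and $t^2\ge128x\ln(200/\varepsilon)$. Hence $\chi_{\delta_0}(k)\le\varepsilon/200$. Since $1+\alpha\varepsilon/\delta_0^2\le1/\varepsilon$, part 2 applies, with dimensions at most $288n\varepsilon^2$.

\medskip\noindent\emph{Case (b).} Let $m=\lfloor d/2\rfloor$, $q=\lfloor1/(25\varepsilon)\rfloor\ge16$ and $\omega=2\pi/q$. Then
\[
50\pi\varepsilon\le\omega\le170\varepsilon,\qquad m\ge\Gamma k\omega^2 .
\]
Let $X$ be uniform on $[m]$. The sample space has $2m\le d$ points, so every class has $\VC,\WC\le d$. Redefine $\Sigma(A)\in\mathbb Z^m$ by $\Sigma_l(A)=\sum_{i\in A}Y_i\mathbf 1_{X_i=l}$. On $(\mathbb Z/q\mathbb Z)^m$ consider the probability
\[
\nu(\theta)=\prod_{l=1}^m\nu_1(\theta_l),\qquad\nu_1(j)=\frac{1+\frac12\cos(\omega j)}q .
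\]
Attach to each $\theta$ a standard exponential variable $e_\theta$, independently of everything else. The algorithm is
\[
\hat\theta(A)=\arg\min_\theta\frac{e_\theta}{\nu(\theta-\Sigma(A))},\qquad\phi_A(l)=\sin\big(\omega(\hat\theta_l(A)-\Sigma_l(A))\big).
\]
We prove the bound on average over $(e_\theta)$. It then holds for some fixed value of $(e_\theta)$, which defines a deterministic algorithm.

\medskip\noindent\emph{1. The race.} Let $\theta^*=\hat\theta([n])$, let $\tau$ be the value of the corresponding minimum, and let $\zeta=\theta^*-\Sigma([n])$. By the usual properties of independent exponentials, $\zeta$ has law $\nu$, $\tau$ is standard exponential, and $\zeta,\tau,\mathcal D_n$ are independent. Given these three, each $e_\theta$ with $\theta\ne\theta^*$ is a standard exponential shifted to the right. So it is at most $x$ with probability at most $x$.

On a training set $S$, the score of $\theta^*$ is $\tau\nu(\zeta)/\nu(\zeta+\Sigma(T))$. Since $\nu$ sums to $1$, a union bound gives
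\[
\Pr\big(\hat\theta(S)\ne\theta^*\mid\zeta,\tau,\mathcal D_n\big)\le\tau\,\frac{\nu(\zeta)}{\nu(\zeta+\Sigma(T))}.
\]
For an integer $x$, the bound $\nu_1\ge1/(2q)$ gives
\[
\E\frac{\nu_1(\zeta_l)}{\nu_1(\zeta_l+x)}=1+\sum_j\frac{(\nu_1(j)-\nu_1(j+x))^2}{\nu_1(j+x)}\le1+\frac{\omega^2x^2}2 .
\]
Given the $X_i$, the coordinates $\Sigma_l(T)$ are independent and their second moments sum to $k$. So the ratio $\nu(\zeta)/\nu(\zeta+\Sigma(T))$ has mean at most $e^{k\omega^2/2}$. Put $\eta=\varepsilon e^{-k\omega^2/2}$ and $v=\E_T\mathbf 1_{\hat\theta(S)\ne\theta^*}$. We have shown that $\E[v\mid\tau\le\eta]\le\varepsilon$.

\medskip\noindent\emph{2. The ideal predictors.} When $\hat\theta(S)=\theta^*$, the predictor $\phi_S$ equals
\[
\phi_S^\circ(l)=\sin\big(\omega(\zeta_l+\Sigma_l(T))\big).
\]
Let $G^\circ$ be the value of $G$ computed with these functions. It is independent of $\tau$. The two cross-validation estimates differ by at most $v$, and the two subagged predictors differ by at most $2v$. Hence $|G-G^\circ|\le3v$.

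For every integer $x$,
\[
\E\sin(\omega(\zeta_l+x))=\tfrac14\sin(\omega x),\qquad\E\sin^2(\omega(\zeta_l+x))=\tfrac12 .
\]
By the second identity, $\PP_T(\phi_S^\circ)^2$ and $\PP(\phi_S^\circ)^2$ have the same mean. So \eqref{eq:G} gives
\[
\E G^\circ=\tfrac12\E\,\E_T\PP_T\big(y\phi_S^\circ(x)\big)-\alpha\,\E\,\PP\Var_T\phi_S^\circ .
\]
By the first identity, for $i\in T$,
\[
\E\,Y_i\phi_S^\circ(X_i)=\frac{\sin\omega}4\,\E\cos\big(\omega\Sigma_{X_i}(T\setminus\{i\})\big)\ge\frac{\sin\omega}4\Big(1-\frac{k\omega^2}{2m}\Big)\ge\frac\omega{4\pi}\ge12\varepsilon .
\]
Also $\Var_T\phi_S^\circ(l)\le\omega^2\E_T\Sigma_l(T)^2$, and the right side has mean $k\omega^2/m\le1/\Gamma$. Therefore $\E G^\circ\ge6\varepsilon-\alpha/\Gamma\ge5\varepsilon$.

\medskip\noindent\emph{3. Conclusion.} The two steps give $\E[G\mid\tau\le\eta]\ge2\varepsilon$. Since $G\le1$, it follows that $\Pr(G\ge\varepsilon\mid\tau\le\eta)\ge\varepsilon$. As $\Pr(\tau\le\eta)\ge\eta/2$, we get $\Pr(G\ge\varepsilon)\ge\frac12\varepsilon^2e^{-k\omega^2/2}$.
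\end{proof}

\section{Results for the choice of the procedure}

Suppose that the user agrees to withhold, on average, a fraction $p$ of the data from each predictor. Which procedure then gives the best guarantee for all algorithms?

\begin{theorem}[Optimal subagging procedure]\label{th:minimax}
Let $1/n\le p\le1/2$, $0\le\alpha\le1/4$ and $0<\varepsilon\le1/400$. Put
\[
\mathcal I=n\varepsilon^2\min\Big(1,\frac{p\,\Gamma}{\ln(e\Gamma)}\Big),\qquad\Gamma=\max(1,\alpha/\varepsilon).
\]
\begin{itemize}
\item There is a halving procedure with $p_n\le p$ such that, for every loss of curvature $\alpha$, every algorithm and every distribution,
\[
\Pr(\gap\ge\varepsilon)\le Ce^{-c\mathcal I}.
\]
\item For every symmetric procedure with $p_n\le p$, there are a distribution and a finite class for which ERM with the loss $\ell_\alpha$ satisfies
\[
\Pr(\gap\ge\varepsilon)\ge ce^{-C\mathcal I}.
\]
\end{itemize}
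\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $J_0=\lfloor\log_2\Gamma\rfloor$, so that $1+J_0$ is of order $\ln(e\Gamma)$. If $np<1+J_0$, then $\mathcal I$ is bounded by a constant, and the claim holds trivially for leave-one-out. Otherwise take $k=\lfloor np/(1+J_0)\rfloor$, and let $J\le J_0$ be the largest integer with $2^Jk\le n/2$. Then $p_n\le p$ and
\[
\min(n/4,\Gamma k/2)\le N\le\Gamma k,
\]
so $N\varepsilon^2\ge c\mathcal I$. If $\Gamma=1$, then $N=k$ and the first bound of Theorem \ref{th:V} suffices. If $\Gamma>1$, then $4\varepsilon/(\alpha k)=4/(\Gamma k)\le4/N$, and the second bound is at most $e^{-2N\varepsilon^2/9}$.

\medskip\noindent\emph{Lower bound.} We show that the procedure must neglect one of about $\ln(e\Gamma)$ scales. Put
\[
m=1+\lfloor\log_4\Gamma\rfloor,\qquad t=\max\big(1,\ 8\cdot10^6\,np\,\Gamma\varepsilon^2/m\big).
\]
Then $\min(t,16n\varepsilon^2)\le1+C\mathcal I$. If $t\ge16n\varepsilon^2$, apply part 1 of Lemma \ref{lem:erm} with $\max(1,16n\varepsilon^2)$ in place of $t$.

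Otherwise let $\delta_j=2^j\delta_0$ for $0\le j<m$. We have $\delta_j^2\le36\Gamma\varepsilon^2\le36/1600$. Hence $\delta_j\le1/6$ and
\[
1+\alpha\varepsilon/\delta_j^2\le37\,\Gamma\varepsilon^2/\delta_j^2 .
\]
Fix a size $s$, and put $z_j=t/(128s\delta_j^2)$. The indicator in $\chi_{\delta_j}(s)$ vanishes unless $z_j<12/128$. As $t\ge1$, it follows that $\chi_{\delta_j}(s)\le3e^{-z_j}$. The $z_j$ form a geometric sequence of ratio $1/4$, and $ze^{-z}\le\min(z,1/z)$. So $\sum_jz_je^{-z_j}\le8/3$, and
\[
\sum_{j<m}\frac{\chi_{\delta_j}(s)}{\delta_j^2}\le\frac{384s}t\sum_{j<m}z_je^{-z_j}\le\frac{1024\,s}t .
\]
Take $s=|T|$ and use $\E|T|\le np$. For some $j<m$,
\[
(1+\alpha\varepsilon/\delta_j^2)\,\E\chi_{\delta_j}(|T|)\le\frac{37\cdot1024\,np\,\Gamma\varepsilon^2}{mt}\le\frac1{200}.
\]
Part 2 of Lemma \ref{lem:erm}, with $\delta=\delta_j$, completes the proof.
\end{proof}

To summarize, consider the square loss and ask that $\Pr(G\ge\varepsilon)\le e^{-t}$ for every algorithm, where $t\ge C\ln(1/\varepsilon)$ and $n\ge Ct/\varepsilon^2$. A symmetric procedure of constant test size must withhold of order $t/\varepsilon^2$ observations. With a random test size, a mean of order $t\ln(1/\varepsilon)/\varepsilon$ is necessary and sufficient. For the hinge loss $\Gamma=1$, and the order $t/\varepsilon^2$ cannot be reduced.

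Like \eqref{eq:old}, our bounds are one-sided, since $\widehat R_{CV}^{Out}$ may overestimate the risk by the Jensen gap. We leave two questions open. Is the logarithm in \eqref{eq:rhoalpha} needed in the threshold of Theorem \ref{th:B}? Is the power $2/3$ optimal when only $\VC$ is finite?

\section{Appendices}

We use four known facts.

\begin{itemize}
\item[(F1)] (Hoeffding \cite{Hoe63}.) Let $\bar X$ be the mean of $m$ variables with values in an interval of length $h$, either independent or drawn without replacement. Then $\E e^{\lambda(\bar X-\E\bar X)}\le e^{\lambda^2h^2/(8m)}$ for all real $\lambda$. In particular $\Var\bar X\le h^2/(4m)$, and $\Pr(\bar X-\E\bar X\ge x)\le e^{-2mx^2/h^2}$ for $x\ge0$.
\item[(F2)] (McDiarmid \cite{McD89}.) Let $F$ be a function of $n$ independent variables that changes by at most $1/n$ when one of them is replaced. Then $\Pr(F\ge\E F+x)\le e^{-2nx^2}$ for $x\ge0$.
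\item[(F3)] For a class of sets of VC-dimension at most $d$, where $d\ge1$,
\[
\E\sup_A(\PP-\PP_m)(A)\le\min\big(C\sqrt{d/m},\ \sqrt{2d\ln(m+1)/m}\big).
\]
The first bound is in \cite[Chapter 13]{BLM13}. For the second, symmetrization bounds the left side by the Rademacher average of the functions $2\cdot\mathbf 1_A-1$. By Sauer's lemma, this is a maximum of at most $(m+1)^d$ sub-Gaussian variables with variance factor $1/m$.
\item[(F4)] (Haussler \cite{Hau95}.) A class of $[0,1]$-valued functions of pseudo-dimension at most $d$ contains an $\eta$-net in $L_1(Q)$ of size at most $e(d+1)(2e/\eta)^d$, for every probability $Q$ and every $0<\eta\le1$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:offset}]
With $h=g-\beta g^2/2$,
\[
(\PP-\PP_k)g-\beta\,\PP g^2=(\PP-\PP_k)h-\frac\beta2(\PP+\PP_k)g^2 .
\]
Introducing a ghost sample and independent fair signs $\sigma_i$, we bound the expected supremum by
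\[
\frac2k\,\E\sup_gF_g,\qquad F_g=\sum_{i=1}^k\Big(\sigma_ih(Z_i)-\frac\beta2g(Z_i)^2\Big).
\]
Fix the sample. Since $|h|\le\frac32|g|$, we have $\E_\sigma e^{\lambda F_g}\le1$ for $\lambda=4\beta/9$. Take a $1/k$-net of $\mathcal G$ in $L_1(\PP_k)$, of size $M\le e(d+1)(2ek)^d$. Its differences form a $2/k$-net of $\mathcal G-\mathcal G$. Each summand of $F_g$ is $3$-Lipschitz in $g(Z_i)$, so passing to this net costs at most $6$. By Jensen's inequality,
\[
\E_\sigma\sup_gF_g\le6+\frac{\ln(M^2)}\lambda\le\frac{Cd\ln(ek)}\beta .
\]
\end{proof}

\begin{lemma}\label{lem:binom}
Let $\Sigma$ be a sum of $n$ independent fair signs. Let $r$ and $u$ be even integers with $0\le r\le u$ and $\sqrt n\le u\le n/6$. Put $H=\Pr(\Sigma\ge u)$. Then
\[
\tfrac14e^{-4u^2/n}\le H\le\tfrac12,\qquad\Pr(u+r\le\Sigma<3u)\ge\tfrac12e^{-4ru/n}H .
\]
\end{lemma}

\begin{proof}
Symmetry gives $H\le1/2$. Let $\delta=u/n$. For $x$ in the support of $\Sigma$,
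\[
\frac{\Pr(\Sigma=x+2)}{\Pr(\Sigma=x)}=\frac{n-x}{n+x+2}.
\]
For $x\ge u$, this ratio is at most $e^{-2\delta}$. Hence $\Pr(\Sigma\ge2u)\le e^{-u^2/n}H\le H/2$. So the interval $[u,2u)$ has probability at least $H/2$, and $[0,2u)$ has probability at least $1/4$.

For $x+2\le3u$, the ratio is at least $(1-3\delta)/(1+3\delta)\ge e^{-8\delta}$. Shifting $[0,2u)$ by $u$ gives the lower bound on $H$. Shifting $[u,2u)$ by $r$ gives the last inequality.
\end{proof}

\end{document}
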